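\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bfmu}{\boldsymbol\mu}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\title{Global optimality of local methods for probability measure decomposition with an indefinite variance loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the nonconvex problem, posed by Han, Ryan and Tong, of splitting a probability measure into $K$ groups that are homogeneous in some features and diverse in others. For any positive smooth density with finite second moment on a convex domain, we prove that all local minimizers become globally optimal as the groups become small. We also prove that randomly initialized Wasserstein gradient descent on the group sites approaches the global optimum as $K$ and the number of steps grow. Both results have explicit rates when the domain is bounded and the density is bounded above and below. On a nonconvex support, bad local minimizers can persist for arbitrarily large $K$.
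\end{abstract}

\section{Introduction}

Organizations often form groups whose members should resemble one another in some respects and differ in others. Han, Ryan and Tong \cite{HRT} modeled this task as the decomposition of a probability measure, and designed a Wasserstein gradient flow that approximately satisfies a first-order condition. That condition does not control the quality of the output: it is met even when every group is a copy of the whole population. This paper asks whether local methods find good decompositions.

\begin{definition}[Decomposition]
A \emph{decomposition} of a probability measure $\pi$ on $\R^d$ consists of probability measures $\bfmu=(\mu_1,\dots,\mu_K)$ and weights $p_k>0$ with $\sum_kp_k\mu_k=\pi$. The \emph{centroid} of group $k$ is $c_k=\int x\,d\mu_k$. We write $p_{\max}=\max_kp_k$.
\end{definition}

Let $W$ be an invertible symmetric matrix with $m\ge1$ positive and $n\ge1$ negative eigenvalues. After a linear change of variables, $W=\operatorname{diag}(I_m,-I_n)$. For $x=(a,b)\in\R^m\times\R^n$, put
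\[
[x,x']=\langle x,Wx'\rangle,\qquad S(x)=[x,x]=|a|^2-|b|^2.
\]
The \emph{variance loss} of \cite{HRT} is
\begin{equation}\label{eq:F}
F(\bfmu)=\sum_kp_k\int S(x-c_k)\,d\mu_k=\int S\,d\pi-\sum_kp_kS(c_k).
\end{equation}

\begin{problem}[Free weights]\label{p:free}
Given $K$ and $R(p)=\theta p^{-\beta}$ with $\theta,\beta>0$, minimize $F(\bfmu)+\sum_kR(p_k)$ over decompositions into $K$ groups.
\end{problem}

\begin{problem}[Specified weights]\label{p:fixed}
Given $p_1,\dots,p_K$, minimize $F(\bfmu)$ over decompositions with these weights.
\end{problem}

\begin{example}[Similar and diverse groups]
If $a$ records interests and $b$ records background, then $F$ rewards groups with common interests and varied backgrounds. In \cite{HRT} this is explored numerically for a Gaussian mixture with $m=n=1$.
\end{example}

\begin{example}[Information design]
A sender observes $x\sim\pi$ and announces a message $k$. The receiver's posterior mean is $c_k$, and the sender earns $S(c_k)$. By \eqref{eq:F}, minimizing $F$ is Bayesian persuasion with a quadratic payoff and $K$ messages. The case $m=n=1$ is the model of Rayo and Segal \cite{RS}.
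\end{example}

Our benchmark is
\[
F_\infty=\inf\{F(\bfmu):\ \bfmu\text{ has any number of groups and any weights}\}.
\]
A decomposition within $\varepsilon$ of $F_\infty$ is in particular $\varepsilon$-optimal for Problem~\ref{p:fixed}. For positive definite $W$ the benchmark would be zero, and any decomposition into groups of small diameter would approach it. For indefinite $W$, groups of small diameter are a poor choice. Good groups are long and thin, their directions depend on all of $\pi$, and $F_\infty$ has no general formula.

\begin{assumption}\label{as}
The measure $\pi$ has finite second moment, is concentrated on an open convex set $\Omega$, and has a positive $C^1$ density on $\Omega$, also denoted by $\pi$.
\end{assumption}

This assumption is in force everywhere except in Example~\ref{ex:bad}. It covers all mixtures of finitely many nondegenerate Gaussians. We call $\pi$ \emph{regular} if, in addition, $\Omega$ is bounded and the density is bounded above and away from zero on $\Omega$.

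\subsection{Literature review}

For $W=I$ and equal weights, Problem~\ref{p:fixed} is uniform quantization, or balanced $K$-means. The closest earlier work is by M\'erigot, Santambrogio and Sarrazin \cite{MSS}. They exhibit critical points of high loss, and they prove a gradient inequality showing that descent from separated sites reaches a small loss. We borrow their packing argument and their observation that one step shrinks the distances between sites by at most a fixed factor. Portales, Cazelles and Pauwels \cite{PCP} prove convergence of Lloyd's iterates to critical points. Luo and Mixon \cite{LM} show that an averaged objective has no spurious local minimizers in a planted mixture model. All three papers treat the definite loss.

The problem defining $F_\infty$ is studied in information design \cite{RS,MS,DK} and in backward martingale transport \cite{KX,KS}. These works describe global optimizers by duality. In particular, optimal posterior means satisfy $S(c-c')\ge0$, and states are pooled along directions where $S\le0$. Their sufficient conditions involve a global object, such as a convex majorant of $S$ or a maximal monotone set. We show that on a convex domain, local conditions produce this object.

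Chizat and Bach \cite{CB} introduced the idea of proving global optimality of gradient descent in a many-particle limit. Their theorems use homogeneity and assume that the flow converges. We have no homogeneity and do not assume convergence. The instability that we exploit is related to the theorem of Duchamp and Stuetzle \cite{DS} that principal curves are saddle points.

\subsection{Our contributions}

First, every local minimizer has loss $F_\infty+o(1)$ as $p_{\max}\to0$ (Theorem~\ref{t:local}). For regular $\pi$ the error is $O(p_{\max}^{1/(2d)})$, and the result extends to Problem~\ref{p:free}. Second, we prove a global gradient inequality (Theorem~\ref{t:grad}). It implies that Wasserstein gradient descent on the group sites approaches $F_\infty$ from a random start, or from any start if a little noise is added (Theorem~\ref{t:conv}). Third, we show that convexity of the support cannot be dropped. To our knowledge these are the first global guarantees for local methods with an indefinite loss.

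Section~\ref{s:structure} describes local minimizers. Section~\ref{s:opt} gives a condition for global optimality and applies it to them. Section~\ref{s:flow} treats gradient descent, and Section~\ref{s:ex} examines the hypotheses. Proofs are in the appendix.

\section{Structural results and interpretation}\label{s:structure}

Particle methods improve a decomposition by moving individuals over short distances. We define local optimality accordingly.

\begin{definition}[Local minimizer]
A decomposition $\bfmu$ is a \emph{local minimizer} if there is $\eta>0$ such that $F(\bfmu')\ge F(\bfmu)$ for every decomposition $\bfmu'$ with the same weights and $\max_kW_\infty(\mu_k,\mu_k')<\eta$.
\end{definition}

Here $W_\infty$ is the $\infty$-Wasserstein distance, and $\eta$ may be arbitrarily small. Since $W_2\le W_\infty$, every local minimizer for the $W_2$ metric of \cite{HRT} qualifies.

\begin{definition}[Power decomposition]
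A \emph{power decomposition} with distinct \emph{sites} $z_1,\dots,z_K\in\R^d$ is a decomposition for which there are numbers $\psi_k$ such that $p_k\mu_k=\pi|_{A_k}$, where
\[
\phi(x)=\max_k\big([z_k,x]-\psi_k\big),\qquad A_k=\{x\in\Omega:\phi(x)=[z_k,x]-\psi_k\}.
\]
Its \emph{residual} is $g=(\sum_kp_k|z_k-c_k|^2)^{1/2}$.
\end{definition}

Each cell $A_k$ is convex and contains $c_k$. Adding the inequalities that define two cells gives
\begin{equation}\label{eq:mono}
[x-x',z_j-z_k]\ge0\qquad(x\in A_j,\ x'\in A_k).
\end{equation}

\begin{proposition}\label{p:first}
Every local minimizer has distinct centroids and is a power decomposition with sites $z_k=c_k$.
\end{proposition}

Thus locally optimal groups are convex, even for indefinite $W$. The next notion measures their extent in the directions that the loss penalizes.

\begin{definition}[Defect]
A \emph{window} is a compact convex set $Q\subset\Omega$ with nonempty interior. If $\pi$ is regular, we also allow $Q=\Omega$. Group $k$ of a power decomposition is \emph{visible} in $Q$ if $\mu_k(Q)\ge1/2$ and $c_k\in Q$. Its \emph{defect} is then
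\[
\Delta_k=\sup\{S(x-x'):x,x'\in A_k\cap Q\}.
\]
\end{definition}

Windows serve only to cut off the tails of $\pi$. When $Q=\Omega$, all groups are visible. Below, $C$ denotes a constant that depends only on $\pi$, $W$ and the window, and may change from line to line.

\begin{proposition}\label{p:second}
At a local minimizer, every visible group satisfies $\Delta_k\le Cp_k^{1/d}$.
\end{proposition}

To prove this, we push mass through one cell along a chord $v$ and return it through the other cells, spread over a wide region. The second-order gain is about $S(v)/p_k$, whereas the return trip costs only $O(p_k^{1/d}/p_k)$.

\section{Global optimality condition}\label{s:opt}

We start from the usual weak duality bound; compare \cite{DK,KS}.

\begin{lemma}\label{l:dual}
If $u\in L^1(\pi)$ and $u+S$ is convex on $\Omega$, then $F_\infty\ge\inf_\Omega u-\int u\,d\pi$. In particular, for a power decomposition and $u=2\phi-S$,
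\begin{equation}\label{eq:gap}
F(\bfmu)-F_\infty\le\sum_kp_ku(c_k)-\inf_\Omega u.
\end{equation}
\end{lemma}

When $z_k=c_k$, each centroid is a critical point of the nonconvex function $u$. We must show that all these critical values are close to the minimum of $u$. The following lemma does so, and it is the central step of the paper.

\begin{lemma}[From local to global]\label{l:walk}
Let $\Omega$ be convex, $M\subset\Omega$, $u:\Omega\to\R$ and $\varepsilon>0$. Suppose that
\begin{enumerate}
\item[(a)] $u(x)\ge u(c)-S(x-c)-\varepsilon$ for all $c\in M$ and $x\in\Omega$;
\item[(b)] for every $x\in\Omega$ there is $c\in M$ with $S(x-c)\le\varepsilon$.
\end{enumerate}
Then $u(c)\le u(x)+\varepsilon+8\sqrt\varepsilon\,|x-c|$ for all $c\in M$ and $x\in\Omega$.
\end{lemma}

Since $S$ is indefinite, condition (b) does not say that $M$ is nearly dense. In our application $M$ lies near an $m$-dimensional surface. The proof repeatedly steps toward $x$ and uses (b) to return to $M$. A return may be a long jump, but any resulting drop in $u$ forces a much larger drop in $S(x-c)$.

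Small residuals give (a), and small defects give (b). This yields the following sufficient condition.

\begin{proposition}[Optimality condition]\label{p:cert}\leavevmode
\begin{enumerate}
\item[(i)] Consider a sequence of power decompositions with $g\to0$. Suppose that, for every compact window and every $\varepsilon>0$, the total weight of visible groups with $\Delta_k>\varepsilon$ tends to zero. Then $F\to F_\infty$.
\item[(ii)] Let $\pi$ be regular, $Q=\Omega$ and $\varepsilon>0$. Suppose that, in a power decomposition, the groups with $|z_k-c_k|>\varepsilon$ or $\Delta_k>\varepsilon$ have total weight at most $\varepsilon^d$. Then $F-F_\infty\le C(\sqrt\varepsilon+g)$.
\end{enumerate}
\end{proposition}

\begin{theorem}[Local minimizers are asymptotically global]\label{t:local}
For every $\varepsilon>0$ there is $p_0=p_0(\pi,W,\varepsilon)>0$ such that every local minimizer with $p_{\max}\le p_0$ satisfies $F(\bfmu)\le F_\infty+\varepsilon$. If $\pi$ is regular, every local minimizer satisfies
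\[
F(\bfmu)\le F_\infty+Cp_{\max}^{1/(2d)}.
\]
\end{theorem}

In Problem~\ref{p:free}, the penalty makes the weights small automatically.

\begin{corollary}\label{c:free}
Let $\pi$ be regular. Every local minimizer of Problem~\ref{p:free}, for the $W_2$ metric on the groups and the Euclidean metric on the weights, has objective value within $CK^{-1/(2d)}$ of the global minimum. Here $C$ also depends on $\theta$ and $\beta$.
\end{corollary}

\section{Wasserstein gradient flow with a global guarantee}\label{s:flow}

Theorem~\ref{t:local} leaves open whether a gradient method can stall at a saddle point. We now give a method for which this can be analyzed. Unlike the flow of \cite{HRT}, it moves one site per group and is exactly feasible at every step.

Let $K\ge2$ and $p_k=1/K$, and write $c_k=(a_k,b_k)$. For $Y=(y_1,\dots,y_K)\in(\R^m)^K$, define
\begin{equation}\label{eq:G}
G(Y)=\min_{\bfmu}\Big\{F(\bfmu)+\frac1K\sum_k|y_k-a_k|^2\Big\}.
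\end{equation}
The minimum of $G$ is the optimal value of Problem~\ref{p:fixed}. The added term cancels the concave part of $F$, so the inner problem is convex. Let $\bfmu^Y$ be a solution, with centroids $(a_k,b_k)$, and put $g(Y)^2=\frac1K\sum_k|y_k-a_k|^2$.

\begin{lemma}\label{l:inner}
If the $y_k$ are distinct, then $\bfmu^Y$ is unique and is a power decomposition with sites $z_k=(y_k,b_k)$ and residual $g(Y)$. Moreover, $\nabla_{y_k}G=\frac2K(y_k-a_k)$.
\end{lemma}

Hence $\dot y_k=a_k-y_k$ is the gradient flow of $G/2$ for the Wasserstein metric on the empirical measures $\frac1K\sum_k\delta_{y_k}$. We discretize it and allow optional noise.

\begin{definition}[Site descent]
Given $\tau\in(0,1/2]$ and $\sigma\ge0$, compute $\bfmu^t=\bfmu^{Y^t}$ and set
\[
y_k^{t+1}=y_k^t+\tau(a_k^t-y_k^t)+\sigma U_k^t,
\]
where the $U_k^t$ are independent and uniform on the unit ball of $\R^m$.
\end{definition}

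We measure how crowded the sites are by
\[
\omega(Y)=\frac1{K^2}\sum_k\delta_k^{1-m},\qquad \delta_k=\min\Big\{1,\ \min_{j\ne k}|y_j-y_k|\Big\}.
\]
For evenly spread sites, $\omega$ is of order $K^{-1/m}$. For $m=1$ it always equals $1/K$. The next result replaces Proposition~\ref{p:second} and uses no second-order information.

\begin{proposition}\label{p:spread}
Let the $y_k$ be distinct and $r,\varepsilon\in(0,1]$. In $\bfmu^Y$, the visible groups with $|y_k-a_k|>r$ or $\Delta_k>\varepsilon$ have total weight at most
\[
\frac{g(Y)^2}{r^2}+C\sqrt{\frac{\omega(Y)}r}+\frac{C\sqrt r}{\varepsilon}.
\]
\end{proposition}

\begin{theorem}[Global gradient inequality]\label{t:grad}
There is a concave nondecreasing function $\Gamma$, depending only on $\pi$ and $W$, with $\Gamma(s)\to0$ as $s\to0$, such that
\[
G(Y)-F_\infty\le\Gamma\big(g(Y)^2+\omega(Y)\big)
\]
for all $K$ and all distinct $y_1,\dots,y_K$. If $\pi$ is regular, one can take $\Gamma(s)=Cs^{1/(10d+8)}+s$.
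\end{theorem}

\begin{theorem}[Global convergence]\label{t:conv}
Let the initial sites lie in the unit ball of $\R^m$, and let $t\ge1$.
\begin{enumerate}
\item[(i)] If $\sigma=0$ and the initial sites are independent and uniform, then
\[
\E F(\bfmu^t)-F_\infty\le\Gamma\Big(\frac C{\tau t}+\frac C{\log K}\Big).
\]
\item[(ii)] If $\sigma=0$ and $m=1$, then for any distinct initial sites,
\[
F(\bfmu^t)-F_\infty\le\Gamma\Big(\frac C{\tau t}+\frac1K\Big).
\]
\item[(iii)] If $\tau=1/2$ and $\sigma=K^{-1/(m^2+m)}$, then for any initial sites,
\[
\min_{1\le s\le t}\E F(\bfmu^s)-F_\infty\le\Gamma\Big(\frac Ct+CK^{-2/(m^2+m)}\Big).
\]
\end{enumerate}
\end{theorem}

The initial ball need not contain, or even be near, the optimal sites. The bounds in (i) and (ii) depend on the step size only through the elapsed time $\tau t$.

\section{Examples on the role of the hypotheses}\label{s:ex}

\begin{example}[Stationarity is not enough]
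Let $\pi$ be uniform on $(0,1)^d$, so that $F_\infty=-n/12$. As in \cite{MSS}, cut the cube into $K$ equal slabs along the first coordinate. This is a power decomposition with $z_k=c_k$, so it is first-order stationary. Yet $F-F_\infty\ge(m-1)/12$ for every $K$. For $m\ge2$, Theorem~\ref{t:local} therefore fails for stationary points, and $\omega$ cannot be removed from Theorem~\ref{t:grad}.

On the same cube, every decomposition satisfies
\[
F-F_\infty\ge\int\min_k|a-a_k|^2\,d\pi\ge K^{-2/m}/C.
\]
Taking $m=d-1$ shows that the exponent in Theorem~\ref{t:local} must in general be of order $1/d$.
\end{example}

\begin{example}[Bad local minimizers on a nonconvex support]\label{ex:bad}
Let $m=n=1$, fix a small $\gamma>0$, and let $\pi$ be uniform on $P\cup(-P)$, where
\[
P=\{(-1+\tfrac34s+t,\ s):|s|<1,\ |t|<\gamma\}.
\]
For $K$ divisible by $16$, decompose each of the two parallelograms optimally into $K/2$ groups of equal weight. The result is a local minimizer, even for the $W_2$ metric. Its loss exceeds the optimal value of Problem~\ref{p:fixed} by at least $0.03$, for every such $K$.
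\end{example}

\section{Conclusion}

For the indefinite variance loss on a convex domain, a large number of groups removes the obstacles to local optimization. Local minimizers are nearly optimal, and gradient descent on the sites reaches nearly optimal decompositions.

We do not claim that our exponents are sharp. In particular, we do not know whether the logarithm in Theorem~\ref{t:conv}(i) is needed. Theorem~\ref{t:local} applies to any local minimizer reached by the flow of \cite{HRT}, but whether that flow avoids saddle points remains open. Finally, Lemma~\ref{l:walk} rests on an identity for quadratic forms, so other losses, such as the Elo loss, are not covered.

\appendix
\section*{Appendix: Omitted proofs}

We use the following standard facts; for the first three, see \cite{Roc,San}.
\begin{itemize}
\item \emph{Rockafellar's theorem.} Suppose a set of pairs $(x,w)$ satisfies $\sum_i\langle w_i,x_{i+1}-x_i\rangle\le0$ on every finite cycle. Then it lies in the subdifferential of a convex function.
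\item \emph{Kantorovich duality.} Suppose $\bfmu$ maximizes $\sum_kp_k\int\langle w_k,x\rangle d\mu_k$ for given weights. Then there are $\psi_k$ such that each $\mu_k$ is concentrated where $\langle w_k,x\rangle-\psi_k$ is the largest of these $K$ affine functions.
\item Locally uniform convergence of convex functions implies almost everywhere convergence of their gradients.
\item \emph{John's theorem.} A symmetric convex body $N\subset\R^d$ contains a centered ellipsoid $L$ with $N\subset\sqrt d\,L$.
\end{itemize}
We write $|A|$ for Lebesgue measure and $B(x,r)$ for an open ball. Note that $|F|\le\int|x|^2d\pi$. For convex $\phi$ on $\Omega$ and compact $Q\subset\Omega$, we also have
\begin{equation}\label{eq:lip}
|w|\le C\int|\nabla\phi|\,d\pi\qquad(x\in Q,\ w\in\partial\phi(x)).
\end{equation}
Indeed, for a small $\rho$ depending only on $Q$ and $\Omega$, monotonicity gives $|\nabla\phi|\ge|w|/3$ almost everywhere on $B(x+\rho w/|w|,\rho/2)$.

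\section{Proofs for Section~\ref{s:structure}}

\subsection{Proof of Proposition~\ref{p:first}}

\textbf{The convex potential.} Let $O\subset\Omega$ be an open ball of diameter less than $\eta$, and take a finite cycle of points $x_i\in O\cap\supp\mu_{k_i}$. Let $\nu_i$ be the normalized restriction of $\mu_{k_i}$ to a small neighborhood of $x_i$ in $O$, and let $\bar x_i$ be its mean. For each $i$, replace the part $s\nu_i$ of $p_{k_i}\mu_{k_i}$ by $s\nu_{i+1}$. For small $s>0$ this is a decomposition within $W_\infty$ distance less than $\eta$.

Differentiating \eqref{eq:F} at $s=0$ gives $\sum_i[c_{k_i},\bar x_{i+1}-\bar x_i]\le0$. Shrink the neighborhoods and apply Rockafellar's theorem. Since the supports cover $\Omega$, we get a finite convex function $\phi_O$ on $O$ with $Wc_k\in\partial\phi_O(x)$ for all $x\in O\cap\supp\mu_k$.

Two such functions have the same gradient almost everywhere on their overlap, so they differ there by a constant. As $\Omega$ is simply connected, they patch, up to constants, to one function $\phi$. It is locally convex on a convex set, hence convex. (This patching argument is familiar from mechanism design \cite{AK}.) Thus $Wc_k\in\partial\phi(x)$ on $\Omega\cap\supp\mu_k$. With $\psi_k=\sup_\Omega([c_k,\cdot]-\phi)$, we have $\phi=\max_k([c_k,\cdot]-\psi_k)$ on $\Omega$, and $\mu_k$ is concentrated on the corresponding cell $A_k$. Cells with different centroids overlap in a null set.

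\textbf{Distinct centroids.} Suppose $c_j=c_k$ with $j\ne k$. The groups with this centroid share one cell $A$, and their supports cover its interior. Choose interior points of $A$ in $\supp\mu_j$ and in $\supp\mu_k$.

These points can be joined, inside the interior of $A$, by a nonempty chain of steps $v$ with $|v|<\eta/2$ and $S(v)>0$. To see this, fix a short vector $e$ with $S(e)>0$, cut the segment between the points into much shorter steps $v'$, and replace each $v'$ by $v'+e$ followed by $-e$.

Label each point of the chain by one of these groups whose support contains it, starting with $j$ and ending with $k$. Some consecutive points $x,x'$ have different labels $i,i'$. Exchange mass $s$ between small neighborhoods of them, as above. Since $c_i=c_{i'}$, the loss changes by
\[
-s^2(1/p_i+1/p_{i'})\,S(\bar x-\bar x')<0,
\]
a contradiction. So the centroids are distinct, and $p_k\mu_k=\pi|_{A_k}$. \qed

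\subsection{Proof of Proposition~\ref{p:second}}

\textbf{Step 1: the second variation.} Let $J$ be a smooth divergence-free field with compact support in the interior of $Q$. The field $\xi=J/\pi$ is $C^1$, and its flow $\Phi_s$ preserves $\pi$. Pushing every $\mu_j$ forward by $\Phi_s$ gives a decomposition at $W_\infty$ distance $O(s)$. Its centroids are $c_j(s)=c_j+s\xi_j+O(s^2)$, where $p_j\xi_j=\int_{A_j}J\,dx$.

Since $\nabla\phi=Wc_j$ on the interior of $A_j$, local minimality gives
\[
0\ge\sum_jp_j\big(S(c_j(s))-S(c_j)\big)=2\int\langle\nabla\phi,\Phi_s(x)-x\rangle\,d\pi+s^2\sum_jp_jS(\xi_j)+o(s^2).
\]
We have $\Phi_s(x)-x=s\xi+\frac{s^2}2(D\xi)\xi+o(s^2)$ uniformly, and $\int\langle\nabla\phi,J\rangle dx=0$. Let $\phi_\rho$ be a mollification of $\phi$. Testing $\operatorname{div}J=0$ against $\langle\nabla\phi_\rho,\xi\rangle$, we obtain
\begin{equation}\label{eq:stab}
\sum_jp_jS(\xi_j)\le-\int\langle\nabla\phi,(D\xi)J\rangle\,dx=\lim_{\rho\to0}\int\frac{\langle J,\nabla^2\phi_\rho\,J\rangle}{\pi}\,dx.
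\end{equation}
Also $|\nabla\phi|\le C$ on $Q$. For $Q=\Omega$ this holds because the centroids lie in $\Omega$. For compact $Q$ it follows from \eqref{eq:lip}, since $\sum_jp_j|c_j|\le\int|x|d\pi$.

\textbf{Step 2: the test field.} Fix a visible group $k$. Put $p=p_k$, $h=p^{1/d}$ and $V=A_k\cap Q$, so that $p/C\le|V|\le Cp$. Take $x,x'\in V$ and set $v=(x-x')/2$.

Choose a smooth probability density $\zeta_0\le C/p$ with compact support in the interior of $(V+x')/2$. By convexity, the translates $\zeta_s=\zeta_0(\cdot-sv)$, $0\le s\le1$, are supported in the interior of $V$. Fix a smooth probability density $\chi$, depending only on $Q$, with compact support in the interior of $Q$. For $i=0,1$, define
\[
J_i(w)=\int_0^1\!\!\int_{\R^d}e\,\zeta_i(w-se)\,\chi(w+(1-s)e)\,de\,ds.
\]
This is Bogovski\u{\i}'s field \cite{Bog}: the average flux along a segment from $X\sim\zeta_i$ to an independent $Z\sim\chi$. It is smooth and compactly supported in the interior of $Q$, with $\operatorname{div}J_i=\zeta_i-\chi$. Hence
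\[
J=v\int_0^1\zeta_s\,ds+J_1-J_0
\]
is admissible in Step 1.

Let $I_i$ be defined like $J_i$, with the factor $e$ replaced by $|e|$. Then $|J_i|\le I_i$ and $\int I_i\le\operatorname{diam}Q$. Polar coordinates in $e$ give
\[
I_i(w)\le C\int\frac{\zeta_i(w')}{|w-w'|^{d-1}}\,dw'\le C\Big(\frac hp+h^{1-d}\Big)\le\frac{Ch}p,
\]
where we split the integral at $|w-w'|=h$. In particular, $\int|J_i|^2\le Ch/p$.

\textbf{Step 3: gain and cost.} Apply the Cauchy--Schwarz inequality in the integral defining $J_i(w)$, using the nonnegative form $\nabla^2\phi_\rho(w)$. With $e=Z-X$, integration in $w$ gives, for small $\rho$,
\begin{align*}
\int\langle J_i,\nabla^2\phi_\rho\,J_i\rangle\,dw
&\le\|I_i\|_\infty\,\E\int_0^1\frac{\langle e,\nabla^2\phi_\rho(X+se)\,e\rangle}{|e|}\,ds\\
&=\|I_i\|_\infty\,\E\Big\langle\nabla\phi_\rho(Z)-\nabla\phi_\rho(X),\frac e{|e|}\Big\rangle\le\frac{Ch}p.
\end{align*}
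The first term of $J$ is compactly supported in the interior of $V$, where $\phi$ is affine. It therefore contributes nothing to the right side of \eqref{eq:stab}, which is at most $Ch/p$.

On the left side, Jensen's inequality gives
\[
\sum_{j\ne k}p_jS(\xi_j)\ge-\int\frac{|J_1-J_0|^2}\pi\,dx\ge-\frac{Ch}p.
\]
Moreover $|p\xi_k-v|\le|V|\,\|J_1-J_0\|_\infty\le Ch$, so $pS(\xi_k)\ge(S(v)-Ch)/p$. Now \eqref{eq:stab} yields $S(v)\le Ch$, and $S(x-x')=4S(v)$. \qed

\section{Proofs for Section~\ref{s:opt}}

\subsection{Proof of Lemma~\ref{l:dual}}

The centroids of any decomposition lie in $\Omega$. Jensen's inequality gives $\sum_kp_k(u+S)(c_k)\le\int(u+S)d\pi$, that is,
\[
F(\bfmu)\ge\sum_kp_ku(c_k)-\int u\,d\pi.
\]
This proves the first claim. For a power decomposition and its own function $u=2\phi-S$, equality holds because $\phi$ is affine on each cell. This gives \eqref{eq:gap}. \qed

\subsection{Proof of Lemma~\ref{l:walk}}

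Fix $x\in\Omega$ and define the concave $C^1$ function
\[
\Psi(s)=\begin{cases}s+16\varepsilon,&s\le16\varepsilon,\\ 8\sqrt{\varepsilon s},&s\ge16\varepsilon.\end{cases}
\]
Let $c\in M$ and suppose $s=S(x-c)>16\varepsilon$. Put $h=2\sqrt{\varepsilon/s}<1/2$. The point $x_h=(1-h)c+hx$ lies in $\Omega$, so (b) gives $c'\in M$ with $S(x_h-c')\le\varepsilon$. Write $s'=S(x-c')$. Every quadratic form satisfies
\[
S(x_h-c')=hs'+(1-h)S(c-c')-h(1-h)s.
\]
Set $\lambda=S(c-c')+\varepsilon$. Applying (a) in both directions gives $\lambda\ge|u(c)-u(c')|$. Since $h^2s=4\varepsilon$, the identity yields
\[
0\le(1-h)\lambda\le h(s-s')-2\varepsilon.
\]
It follows that $s'\le s-4\varepsilon$, and that
\[
u(c)-u(c')\le\lambda\le2h(s-s')=\Psi'(s)(s-s')\le\Psi(s)-\Psi(s').
\]
Thus replacing $c$ by $c'$ does not decrease $u(c)-\Psi(S(x-c))$.

Starting from any $c\in M$, after finitely many replacements (possibly none) we reach $c^*\in M$ with $S(x-c^*)\le16\varepsilon$. By (a),
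\[
u(c)-\Psi(S(x-c))\le u(c^*)-S(x-c^*)-16\varepsilon\le u(x)-15\varepsilon.
\]
Finally, $\Psi(S(x-c))\le16\varepsilon+8\sqrt\varepsilon\,|x-c|$. \qed

\subsection{Proof of Proposition~\ref{p:cert}}

For a power decomposition and $u=2\phi-S$, the inequality $\phi(x)\ge\phi(c_k)+[z_k,x-c_k]$ reads
\begin{equation}\label{eq:touch}
u(x)\ge u(c_k)-S(x-c_k)+2[z_k-c_k,x-c_k]\qquad(x\in\Omega),
\end{equation}
with equality on $A_k$.

\textbf{(i)} It suffices to show that every subsequence has a further subsequence along which $F\to F_\infty$. Index the decompositions by $N$. Let $X\sim\pi$, and let $T_N$ and $Z_N$ be the centroid and the site of the cell containing $X$. Then $Z_N=W\nabla\phi_N(X)$, $Z_N-T_N\to0$ in $L^2$, and the loss equals $\E S(X-T_N)$. The $T_N$ are conditional expectations of $X$, so the $|T_N|^2$ are uniformly integrable.

By \eqref{eq:lip}, after adding constants and passing to a subsequence, $\phi_N$ converges locally uniformly on $\Omega$ to a convex function $\phi$. Put $T=W\nabla\phi(X)$ and $u=2\phi-S$. Along a further subsequence, $Z_N$ and $T_N$ converge to $T$ almost surely and in $L^2$. In particular, the losses converge to $\E S(X-T)$.

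For bounded continuous $f$ we have $\E[(X-T_N)f(T_N)]=0$. Passing to the limit gives $\E[X\mid T]=T$. Hence $T\in\Omega$ almost surely, since $\Omega$ is open and convex. We may therefore pass to the limit in \eqref{eq:touch}. Almost surely,
\begin{equation}\label{eq:limit}
u(x)\ge u(T)-S(x-T)\quad\text{for all }x\in\Omega,\quad\text{with equality at }x=X.
\end{equation}

Fix a compact window $Q$ and $\varepsilon>0$. Groups with $\mu_k(Q)<1/2$ have total weight at most $2\pi(\Omega\setminus Q)$. If $X\in Q$ and its group is visible with defect at most $\varepsilon$, then $S(X-T_N)\le\varepsilon$. The hypothesis thus gives
\[
\Prob\big(S(X-T)>\varepsilon\big)\le3\pi(\Omega\setminus Q)+\Prob(T\notin\operatorname{int}Q).
\]
Letting $Q$ exhaust $\Omega$ shows that $S(X-T)\le0$ almost surely.

Let $\Omega'$ be a set of full measure of values of $X$ at which all these statements hold, and let $M=W\nabla\phi(\Omega')$. For every $\varepsilon>0$, condition (a) of Lemma~\ref{l:walk} follows from \eqref{eq:limit}. Condition (b) holds because $S(x-W\nabla\phi(x))\le0$ on the dense set $\Omega'$ and $\nabla\phi$ is locally bounded. Letting $\varepsilon\to0$ in the lemma gives $u(T)=\inf u$ almost surely. By \eqref{eq:limit}, $u(X)=\inf u-S(X-T)$, which is integrable. Lemma~\ref{l:dual} now gives $\E S(X-T)\le F_\infty$, as required.

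\textbf{(ii)} Since $F$ is bounded, we may assume that $\varepsilon$ is small. Call a group good if $|z_k-c_k|\le\varepsilon$ and $\Delta_k\le\varepsilon$, and let $M$ be the set of good centroids. By \eqref{eq:touch}, condition (a) holds with $C\varepsilon$ in place of $\varepsilon$.

For $x\in\Omega$ and $s\le1$, the set $x+s(\Omega-x)\subset\Omega$ has $\pi$-measure at least $s^d/C$. If $s$ is a large enough multiple of $\varepsilon$, this set meets a good cell $A_k$. Then $x$ is within $C\varepsilon$ of $A_k$, so $S(x-c_k)\le\Delta_k+C\varepsilon\le C\varepsilon$. This is condition (b).

Lemma~\ref{l:walk} gives $u(c_k)-\inf u\le C\sqrt\varepsilon$ for good groups. For the others, \eqref{eq:touch} gives $u(c_k)-\inf u\le C(1+|z_k-c_k|)$. By \eqref{eq:gap}, $F-F_\infty\le C(\sqrt\varepsilon+\varepsilon^d+g)$. \qed

\subsection{Proof of Theorem~\ref{t:local}}

By Proposition~\ref{p:first}, local minimizers are power decompositions with $g=0$. By Proposition~\ref{p:second}, any sequence of them with $p_{\max}\to0$ satisfies the hypotheses of Proposition~\ref{p:cert}(i). This proves the first claim. For regular $\pi$, apply Proposition~\ref{p:cert}(ii) with $\varepsilon=Cp_{\max}^{1/d}$. \qed

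\subsection{Proof of Corollary~\ref{c:free}}

Move the mass $s\mu_j$ from group $j$ to group $k$. At $s=0$ the objective has derivative $S(c_j-c_k)+R'(p_k)-R'(p_j)$, which must be nonnegative. Hence $|R'(p_j)-R'(p_k)|\le C$ for all $j,k$. Since $1/K$ lies between the smallest and largest weights, $|R'(p_k)-R'(1/K)|\le C$. For large $K$ this gives $Kp_k=1+O(K^{-1-\beta})$.

Theorem~\ref{t:local} now yields $F\le F_\infty+CK^{-1/(2d)}$. By convexity of $R$,
\[
\sum_kR(p_k)-KR(1/K)\le\sum_k\big(R'(p_k)-R'(1/K)\big)(p_k-1/K)\le CK^{-1-\beta}.
\]
The middle sum is bounded for all $K$, so small $K$ is covered by enlarging $C$. Finally, the global minimum is at least $F_\infty+KR(1/K)$. \qed

\section{Proofs for Section~\ref{s:flow}}

\subsection{Proof of Lemma~\ref{l:inner}}

The objective in \eqref{eq:G} equals
\[
\int S\,d\pi+\frac1K\sum_k\big(|y_k|^2-2\langle y_k,a_k\rangle+|b_k|^2\big),
\]
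which is convex in $\bfmu$. Since $\mu_k\le K\pi$, the feasible set is weakly compact and the centroids are weakly continuous. So a minimizer exists.

Differentiating along segments of the feasible set shows that a minimizer maximizes $\bfmu'\mapsto\sum_k\int[z_k,x]\,d\mu_k'$, where $z_k=(y_k,b_k)$. The $z_k$ are distinct, so by Kantorovich duality it is a power decomposition. The minimizers form a convex set and each is a partition, so there is only one. The gradient formula follows from the envelope theorem. \qed

\subsection{Proof of Proposition~\ref{p:spread}}

\textbf{Step 1: centroids lie well inside their cells.} For visible $k$, let $V_k=A_k\cap Q$. We claim that there is $\kappa\ge1/C$ with
\begin{equation}\label{eq:core}
c_k+N_k\subset A_k,\qquad N_k:=\kappa(V_k-V_k).
\end{equation}
Let $c$ be the $\pi$-centroid of $V_k$. Fix a unit vector $e$, let $\ell$ be the width of $V_k$ in that direction, and let $x_0$ minimize $\langle e,\cdot\rangle$ on $\overline{V_k}$. The set $(V_k+x_0)/2$ carries at least a fraction $1/C$ of $\pi(V_k)$. On it, $\langle e,\cdot\rangle$ is at least $\ell/2$ below its supremum over $V_k$. Hence $\langle e,c\rangle+\ell/C\le\sup_{V_k}\langle e,\cdot\rangle$.

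Comparing support functions gives $c+(V_k-V_k)/C\subset\overline{V_k}$. Since $c$ is an interior point, doubling $C$ removes the closure. Finally, $c_k$ is a convex combination of $c$, with weight at least $1/2$, and a point of $A_k$. This proves \eqref{eq:core}. Note that $|N_k|\ge1/(CK)$.

\textbf{Step 2: most cells are thin.} We adapt the packing argument of \cite{MSS}. Discard the groups with $|y_k-a_k|>r$; they have weight at most $g^2/r^2$. For the remaining visible groups, put
\[
H_k=\{a\in\R^m:(a,0)\in N_k\},\qquad w_k=\sup_{a\in H_k}|a|.
\]
If $a\in a_j+H_j$ and $a'\in a_k+H_k$, then $(a,b_j)\in A_j$ and $(a',b_k)\in A_k$. So \eqref{eq:mono} gives
\begin{equation}\label{eq:horiz}
\langle a-a',y_j-y_k\rangle\ge|b_j-b_k|^2\ge0.
\end{equation}
The sets $a_k+H_k+B(y_k,\delta_k/2)$ are therefore disjoint. Indeed, a common point would give $(a-a')+(y_j-y_k)=e$ with $|e|<|y_j-y_k|$, and pairing with $y_j-y_k$ would contradict \eqref{eq:horiz}.

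These sets lie in a fixed ball and have volume at least $w_k\delta_k^{m-1}/C$. Thus $\sum w_k\delta_k^{m-1}\le C$, and the Cauchy--Schwarz inequality gives $\frac1K\sum\sqrt{w_k}\le C\sqrt\omega$. Discard also the groups with $w_k>r$; they have weight at most $C\sqrt{\omega/r}$.

Call the remaining visible groups \emph{thin}. For thin $j,k$, \eqref{eq:horiz} gives $|b_j-b_k|^2\le|a_j-a_k|(|a_j-a_k|+2r)$, so
\begin{equation}\label{eq:graph}
|b_j-b_k|\le|a_j-a_k|+r.
\end{equation}

\textbf{Step 3: thin groups cannot cluster.} We claim that the thin groups whose $a_k$ lie in a given ball of radius $r$ have total weight at most $Cr^m$.

For thin $k$, the John ellipsoid of $\overline{N_k}$ has at most $n$ semiaxes longer than $r$. Otherwise their span would meet $\R^m\times\{0\}$ nontrivially, giving $w_k>r$. All semiaxes are at most $C$. Shortening the long ones to $r$ shows that
\[
|N_k\cap B(0,r)|\ge r^n|N_k|/C\ge r^n/(CK).
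\]
By \eqref{eq:core}, the sets $c_k+(N_k\cap B(0,r))$ are disjoint up to null sets. For the groups in question, \eqref{eq:graph} places these sets in one ball of radius $Cr$ in $\R^d$. There are thus at most $CKr^{d-n}=CKr^m$ such groups.

\textbf{Step 4: few thin groups have a large defect.} Cover the projection of $Q$ to $\R^m$ by at most $Cr^{-m/2}$ cubes of diameter $\sqrt r$. Suppose one cube contains $a_k$ for a thin group with $\Delta_k>\varepsilon$. Choose $v=(v_a,v_b)\in V_k-V_k$ with $S(v)>\varepsilon$. Then $|v_a|-|v_b|\ge\varepsilon/C$.

Let $j$ be thin with $a_j$ in the same cube. Apply \eqref{eq:mono} to $c_j\in A_j$ and $c_k\pm\kappa v\in A_k$:
\[
\kappa\,\big|[v,z_j-z_k]\big|\le[c_j-c_k,z_j-z_k]\le\langle a_j-a_k,y_j-y_k\rangle\le3r.
\]
Sites of thin groups are within $r$ of their centroids. Hence $|[v,c_i-c_j]|\le Cr$ for any two thin groups $i,j$ in this cube.

Cover the cube by at most $Cr^{-(m-1)/2}$ tubes parallel to $v_a$, with cross-sections of diameter at most $r$. (For $m=1$, one tube suffices.) Suppose $a_i$ and $a_j$ lie in the same tube and are at distance $\ell$ along it. By \eqref{eq:graph}, $|b_i-b_j|\le\ell+2r$, so
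\[
Cr\ge\big|[v,c_i-c_j]\big|\ge|v_a|\ell-|v_b|(\ell+2r).
\]
Thus $\ell\le Cr/\varepsilon$, and the relevant points of each tube are covered by $C/\varepsilon$ balls of radius $r$.

By Step 3, the thin groups in this cube have weight at most $Cr^{(m+1)/2}/\varepsilon$. Summing over such cubes, the thin groups with $\Delta_k>\varepsilon$ have weight at most $C\sqrt r/\varepsilon$. Adding the discarded weights completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:grad}}

Recall that $G(Y)=F(\bfmu^Y)+g^2$. Take any sequence of configurations with $g^2+\omega\to0$. By Proposition~\ref{p:spread}, the weight of visible groups with $\Delta_k>\varepsilon$ has limit superior at most $C\sqrt r/\varepsilon$ for every $r$. It therefore tends to zero, and Proposition~\ref{p:cert}(i) gives $F\to F_\infty$.

So the supremum of $F(\bfmu^Y)-F_\infty$ over all configurations with $g^2+\omega\le s$ is a bounded function of $s$ that tends to zero with $s$. Such a function has a concave nondecreasing majorant that also tends to zero. Adding $s$ to this majorant gives $\Gamma$.

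For regular $\pi$, set $\varepsilon=(g^2+\omega)^{1/(5d+4)}$. Since $F$ is bounded, we may assume $\varepsilon\le1$. With $r=\varepsilon^{2d+2}\le\varepsilon$, each term in Proposition~\ref{p:spread} is at most $C\varepsilon^d$. Proposition~\ref{p:cert}(ii), applied with a constant multiple of $\varepsilon$, gives $F-F_\infty\le C\sqrt\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{t:conv}}

Using $\bfmu^t$ as a competitor in the definition of $G(Y^{t+1})$ gives
\begin{equation}\label{eq:descent}
\E[G(Y^{t+1})\mid Y^t]\le F(\bfmu^t)+(1-\tau)^2g(Y^t)^2+\sigma^2\le G(Y^t)-\tau g(Y^t)^2+\sigma^2.
\end{equation}
Also $G\ge F_\infty$ and $G(Y^0)-F_\infty\le C$.

If the $y_k$ are independent with densities at most $\Lambda$, where $\Lambda\ge1$, then $\Prob(\delta_k\le s)\le CK\Lambda s^m$. Integrating this tail gives $\E\delta_k^{1-m}\le C(K\Lambda)^{(m-1)/m}$, and hence
\begin{equation}\label{eq:random}
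\E\,\omega(Y)\le CK^{-1/m}\Lambda^{(m-1)/m}.
\end{equation}

\textbf{(i) and (ii).} By \eqref{eq:mono} at the centroids, $\langle a_j-a_k,y_j-y_k\rangle\ge0$. So one step multiplies each $|y_j-y_k|$ by at least $1-\tau\ge e^{-2\tau}$. The sites remain distinct, and $\omega(Y^s)\le e^{2(m-1)\tau s}\omega(Y^0)$.

Let $1\le t'\le t$. By \eqref{eq:descent}, $G$ is nonincreasing along the iterates, and some $s<t'$ has $g(Y^s)^2\le C/(\tau t')$. Theorem~\ref{t:grad} gives
\[
F(\bfmu^t)-F_\infty\le G(Y^s)-F_\infty\le\Gamma\Big(\frac C{\tau t'}+e^{2(m-1)\tau t'}\omega(Y^0)\Big).
\]
For (ii), take $t'=t$. For (i), take $t'=\min\{t,\lceil(\log K)/(4m^2\tau)\rceil\}$. By \eqref{eq:random}, the last term inside $\Gamma$ then has expectation at most $CK^{-1/(2m)}\le C/\log K$. Jensen's inequality completes the proof.

\textbf{(iii)} For $s\ge1$, given the past, the sites $y_k^s$ are independent with densities at most $C\sigma^{-m}$. They are almost surely distinct, and \eqref{eq:random} gives $\E\,\omega(Y^s)\le CK^{-1/m}\sigma^{1-m}=C\sigma^2$. Summing \eqref{eq:descent} shows that $\E g(Y^s)^2\le C/t+C\sigma^2$ for some $1\le s\le t$. Apply Theorem~\ref{t:grad} and Jensen's inequality at this $s$. \qed

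\section{Proof of the claim in Example~\ref{ex:bad}}

Call the groups in $P$ left groups, and the others right groups. Proposition~\ref{p:first}, applied to the uniform measure on $P$, and \eqref{eq:mono} give $S(c_j-c_k)\ge0$ for left groups. A difference $(\frac34s+t,s)$ with $|t|<2\gamma$ can satisfy this only if $|s|\le8\gamma$. So the left centroids are within $O(\gamma)$ of their average $(-1,0)$, uniformly in $K$. Likewise the right centroids are within $O(\gamma)$ of $(1,0)$. Hence $\sum_kp_kS(c_k)=1+O(\gamma)$.

\textbf{Local minimality.} Let $\bfmu'$ be a decomposition with the same weights that is close to $\bfmu$ in $W_2$. Let $e_k$ be the fraction of $\mu_k'$ lying in the opposite parallelogram. It is small, because the parallelograms are a positive distance apart. The total misplaced masses on the two sides are equal. Let each group give up its misplaced part and receive an equal amount of the misplaced mass on its own side. Call the result $\bfmu''$.

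For a left group, $c_k''-c_k'=e_kv_k$, where $v_k$ is bounded and has first coordinate at most $-\frac12+2\gamma$. Since $c_k'+c_k''$ is close to $(-2,0)$,
\[
S(c_k'')-S(c_k')=e_k[c_k'+c_k'',v_k]\ge0.
\]
The same holds for right groups, so $F(\bfmu')\ge F(\bfmu'')$. Also $F(\bfmu'')\ge F(\bfmu)$, because $\bfmu''$ decomposes the two parallelograms separately.

\textbf{A better decomposition.} Pool the part $\{s>3/4\}$ of $P$ with its mirror image. This group has weight $2/16$ and centroid $0$. The two remainders have weight $7/16$ each and centroids $\pm(35/32,1/8)$. For these three groups,
\[
\sum_kp_kS(c_k)=\frac78\cdot\frac{1209}{1024}>1.033.
\]
Splitting them into identical copies of weight $1/K$ does not change the loss. For small $\gamma$, this improves on $\bfmu$ by at least $0.03$. \qed

\end{document}
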